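\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hyperbolic Blurring Mean Shift: Global, Exact and Cubic Convergence of the M\"obius Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blurring mean shift clusters a dataset by repeatedly replacing each point with a weighted mean of the data. Its hyperbolic version, HypeGBMS, forms this mean by M\"obius addition, which is neither commutative nor associative. The existing convergence theorem assumes that all iterates stay in a ball of radius $r<1$, and it asserts stationarity only up to an error $\mathcal O(\kappa r^3)$, where $-\kappa$ is the curvature. We remove both the assumption and the error. For every dataset, curvature, bandwidth and way of evaluating the M\"obius sum, HypeGBMS converges to an exact stationary point of the blurred density. The convergence is cubic, with an absolute constant that does not depend on the sample size, the dimension or the position of the data in the ball. We also bound the number of iterations before the cubic phase. The order three is optimal, and for fixed even sample size so is the leading exponent of this bound. Finally, we prove that all trajectories have finite length for an arbitrary kernel, including the truncated kernels whose limits consist of several clusters.
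\end{abstract}

\section{Introduction}

Mode-seeking methods group data around the peaks of a density estimate and need no prescribed number of clusters. Gaussian Blurring Mean Shift (GBMS) does this by moving all points at once to kernel-weighted averages of the current points \cite{cheng,carreira}. To treat hierarchical data, Pratihar, Seal, Das and Chattopadhyay \cite{source} carried the method to the Poincar\'e ball. Their algorithm, \textbf{HypeGBMS}, computes the weights from hyperbolic distances and replaces the average by a \textbf{M\"obius weighted mean}.

Their convergence theorem \cite[Theorem 1]{source} treats this mean as a perturbation of the Fr\'echet mean. It assumes that all iterates lie in a ball of radius $r<1$. It asserts that density values increase up to errors $\mathcal O(\kappa r^3)$ and that the gradient at the limit has norm at most $C_p\kappa r^3$, where $p$ is the dimension. No rate is given. The theorem is informative only for nearly flat data, whereas hierarchies are represented by points that are far apart and far from the origin.

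In that regime the M\"obius mean behaves very differently from a barycenter. It depends on the origin and on the order of the summands, it can leave the convex hull of its arguments, and it differs from the Fr\'echet mean at first order (Example~\ref{ex:frechet}). We therefore study it directly. The key observation is that the distance to the origin lost in a M\"obius sum controls how badly the summands are aligned.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove that HypeGBMS converges from \textbf{every} initial configuration to an \textbf{exact} stationary point, and that the density values are eventually monotone with no error term (Theorem~\ref{thm:main}).
\item We prove that the diameter $D_t$ of the iterates satisfies $D_{t+1}\le C_0D_t^3/\sigma^2$ whenever $\sqrt\kappa D_t\le1$. Here $\sigma$ is the bandwidth and $C_0$ is an \textbf{absolute} constant.
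\item We bound the time before the cubic phase in terms of $D_0,\sigma,\kappa$ alone. For a fixed even number of points within distance $R$ of the origin, we show that the worst-case time is $\exp((2+o(1))R^2/\sigma^2)$ as $\sigma\to0$.
\item We extend convergence to \textbf{all kernels}, with a bound on the total movement that is independent of the kernel and the dimension (Theorem~\ref{thm:kernels}).
\end{enumerate}

\section{Related Works}

In Euclidean space, Cheng \cite{cheng} proved that blurring mean shift collapses the data to one point when all pairs interact. Carreira-Perpi\~n\'an \cite{carreira} found the cubic rate for a Gaussian population. Chen \cite{chen} proved convergence for decreasing kernels, using nested convex hulls. Yamasaki and Tanaka \cite{yamasaki} used a monotone objective and the \L{}ojasiewicz inequality to treat multi-cluster limits, and they obtained cubic convergence for finite samples under smoothness and non-degeneracy conditions. Our cubic rate has the same cause as theirs: in a small cluster, all rows of the weight matrix agree up to terms of second order. For the M\"obius iteration, however, nested hulls are unavailable and we know of no monotone objective.

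Averaging with reciprocal weights has also been studied in control theory. Hendrickx and Tsitsiklis \cite{ht} proved convergence in continuous time by means of weighted sums of the sorted states. Bolouki and Malham\'e \cite{bm} treated discrete time, and Proskurnikov, Calafiore and Cao \cite{pcc} treated averaging inequalities. Lemma~\ref{lem:linear} is a quantitative form of these ideas, and we claim no novelty for it. On the algebraic side we use Ungar's gyrovector formalism \cite{ungar}. Abe and Watanabe \cite{abe} identified finitely generated gyrovector subspaces with linear spans intersected with the ball. We need, in addition, bounds on the linear coefficients of a M\"obius sum.

To our knowledge, \cite{source} is the only earlier analysis of the M\"obius iteration. We use none of its estimates. In particular, its comparison of the M\"obius and Fr\'echet means fails for balls away from the origin (Example~\ref{ex:frechet}).

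\section{Preliminaries}

The letters $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change from line to line. We write $A\lesssim B$ for $A\le CB$.

\subsection{Hyperbolic space}

The Poincar\'e ball of curvature $-\kappa$ is $\{x\in\mathbb R^p:\kappa|x|^2<1\}$, with line element $2|dx|/(1-\kappa|x|^2)$ and distance $d$. The dilation $x\mapsto\sqrt\kappa x$ onto the unit ball respects the M\"obius operations and multiplies distances by $\sqrt\kappa$. We therefore take $\kappa=1$ in this section, in all proofs, and in all statements where $\kappa$ is not displayed.

Write $x=\tanh(r/2)u$, where $r=r(x)=d(0,x)$ and $u=u(x)$ is a unit vector, arbitrary if $x=0$. Put $v=v(x)=ru$. We abbreviate $r(x_j)$ to $r_j$, $r(a)$ to $r_a$, and similarly for $u$ and $v$. The metric is $dr^2+\sinh^2r\,|du|^2$, and the law of cosines reads
\[
\sinh^2\frac{d(x,x')}2=\sinh^2\frac{r-r'}2+\frac14\sinh r\,\sinh r'\,|u-u'|^2 .
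\]
Hence, if $r,r'\le R$,
\begin{gather}
|v-v'|\le d(x,x')\le e^R|v-v'|,\label{eq:chart}\\
d(x,x')\le|r-r'|+2\arsinh\big(\tfrac12|u-u'|\sinh R\big)\le|r-r'|+|u-u'|\sinh R.\label{eq:upper}
\end{gather}
Conversely, if $d(x,x')\le D$ and $r,r'\ge R-D\ge1$, then
\begin{equation}\label{eq:angle}
|u-u'|\le\frac{2\sinh(D/2)}{\sinh(R-D)}\le\frac{2De^{2D}}{\sinh R}.
\end{equation}

\subsection{Gyrovector Spaces}

\noindent\textbf{M\"obius scalar multiplication.} For $w\ge0$, the point $w\otimes x$ is $\tanh(wr/2)u$. Thus $v(w\otimes x)=w\,v(x)$.

\medskip\noindent\textbf{M\"obius addition.} The sum $z=a\oplus b$ is
\begin{equation}\label{eq:add}
z=\alpha a+\beta b,\qquad \beta=\frac{1-|a|^2}{Q},\quad \alpha=1+\beta|b|^2,\quad Q=1+2\ip ab+|a|^2|b|^2 .
\end{equation}
We recall some standard facts \cite{ungar}. In a plane through $0,a,b$, identified with $\mathbb C$, we have $z=(a+b)/(1+\bar ab)$. The map $b\mapsto a\oplus b$ is an isometry sending $0$ to $a$, so $|r_z-r_b|\le r_a$. On a line through the origin, $v_z=v_a+v_b$. Finally $1-|z|^2=(1-|a|^2)(1-|b|^2)/Q$, that is,
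\[
\cosh^2(r_z/2)=Q\cosh^2(r_a/2)\cosh^2(r_b/2).
\]
It follows that $\beta=\cosh^2(r_b/2)/\cosh^2(r_z/2)$ and $\alpha=1+\sinh^2(r_b/2)/\cosh^2(r_z/2)$. Therefore
\begin{equation}\label{eq:ab}
1\le\alpha\le e^{r_b},\qquad e^{-r_a}\le\beta\le e^{r_a}.
\end{equation}
We call $\gamma=r_a+r_b-r_z\ge0$ the \emph{deficit} of the addition. Comparing the formula for $\cosh^2(r_z/2)$ with the case $u_a=u_b$ gives
\begin{equation}\label{eq:deficit}
\int_{r_z}^{r_z+\gamma}\tanh\frac\tau2\,d\tau=-\log(1-\chi),\qquad
\chi:=\frac{|a||b|\,|u_a-u_b|^2}{(1+|a||b|)^2}=1-\frac{Q}{(1+|a||b|)^2}.
\end{equation}

\medskip\noindent\textbf{M\"obius weighted mean.} A sum of $N$ points $z_1,\dots,z_N$ requires an order and a bracketing. We call such a choice a \emph{scheme} and view it as an ordered binary tree with leaves $z_j$. The \emph{mass} of a leaf is $m_j=r(z_j)$, and the mass $m_\nu$ of a node $\nu$ is the total mass of its leaves. The partial sum at $\nu$ is at distance at most $m_\nu$ from the origin. For a probability vector $w$ and any scheme, put
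\[
M(w)=\bigoplus_{j=1}^N w_j\otimes x_j .
\]

\section{The HypeGBMS Algorithm}

A \emph{kernel} is any function $k:[0,\infty)\to[0,1]$ with $k(0)=1$. HypeGBMS uses the Gaussian kernel $k(s)=e^{-s^2/2\sigma^2}$. Starting from points $x_1^{(0)},\dots,x_N^{(0)}$ in the ball, it repeats two steps.

\medskip\noindent\textbf{Step 1: Weights.} With $d_{ij}^{(t)}=d(x_i^{(t)},x_j^{(t)})$, set $w_{ij}^{(t)}=k(d_{ij}^{(t)})/\sum_lk(d_{il}^{(t)})$.

\medskip\noindent\textbf{Step 2: Update.} Set $x_i^{(t+1)}=\bigoplus_j w_{ij}^{(t)}\otimes x_j^{(t)}$.

\medskip
No bracketing is specified in \cite{source}. We allow any scheme, and it may change with $t$. Unless stated otherwise, all $N$ points use the same scheme within one iteration. We write
\[
R_t=\max_i d(0,x_i^{(t)}),\qquad D_t=\max_{i,j}d_{ij}^{(t)},\qquad
\hat f_t(x)=\frac1N\sum_{j=1}^N\exp\Big(-\frac{d^2(x,x_j^{(t)})}{2\sigma^2}\Big).
\]
The density in \cite[Theorem 1]{source} carries no time index. It must be read as the blurred density $\hat f_t$, because the assertion is false for $\hat f_0$ (Example~\ref{ex:frozen}).

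\section{Convergence Analysis of HypeGBMS}

Two propositions replace the comparison with the Fr\'echet mean. Both hold for every scheme, and both are proved in the Appendix.

\begin{proposition}[Deficit and alignment]\label{prop:align}
Let $r_1,\dots,r_N\le R$, let $w$ be a probability vector, and put $M=M(w)$ and $m=\sum_jw_jr_j$. Then $r(M)\le m$, and the following hold.
\begin{enumerate}
\item[(a)] $M$ is a positive multiple of $\sum_j\tilde w_jv_j$ for a probability vector $\tilde w$ with $e^{-2R}w_j\le\tilde w_j\le e^{2R}w_j$.
\item[(b)] $\sum_jw_j\big(r_j-\ip{v_j}{u(M)}\big)\le8e^{2R}\big(m-r(M)\big)$.
\item[(c)] $\tanh(R/2)-\ip M{u_*}\le\frac12\sum_jw_j\big(R-\ip{v_j}{u_*}\big)$ for every unit vector $u_*$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Sensitivity to the weights]\label{prop:sens}
There is an absolute constant $C_0\ge1$ with the following property. Let $x_1,\dots,x_N$ have diameter $D$ with $\sqrt\kappa D\le1$. Let $w,w'$ be positive probability vectors with $|\log(w_j/w_j')|\le h$ for all $j$. If both means use the same scheme, then
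\[
\max_jd(M(w),x_j)\le C_0D,\qquad d\big(M(w),M(w')\big)\le C_0hD .
\]
\end{proposition}

\noindent\textbf{Remark.} Smoothness alone would give Proposition~\ref{prop:sens} with a constant depending on $N$ and on the distance from the data to the origin. The content of the proposition is that neither dependence occurs.

\subsection{Boundedness of Iterates}

Put
\[
\Lambda=e^{2R_0^2/\sigma^2}\min\big\{N,\,e^{2R_0^2/\sigma^2}\big\},\qquad \Xi=1+\sqrt\kappa D_0+D_0^2/\sigma^2 .
\]

\begin{lemma}[Dissipation]\label{lem:diss}
For every kernel, $R_{t+1}\le R_t$. For the Gaussian kernel,
\[
\sum_{t\ge1}D_t^2\le64\,\Lambda R_0^2\,e^{4\sqrt\kappa R_0}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $r(M)\le m$. For the second, fix $t$ and omit the superscript $(t)$. All distances are at most $2R_0$, so
\[
e^{-2R_0^2/\sigma^2}/N\le w_{ij}\le\min\{1,e^{2R_0^2/\sigma^2}/N\}.
\]
Hence $w_{lj}\le\Lambda w_{ij}$ for all $i,j,l$. Choose $i$ with $r(x_i^{(t+1)})=R_{t+1}$, and put $u_*=u(x_i^{(t+1)})$ and $m=\sum_jw_{ij}r_j$. By Proposition~\ref{prop:align}(b),
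\[
\sum_jw_{ij}\big(R_t-\ip{v_j}{u_*}\big)\le(R_t-m)+8e^{2R_0}(m-R_{t+1})\le8e^{2R_0}(R_t-R_{t+1}).
\]
The terms on the left are non-negative. The same sum formed with any other row $l$ is therefore at most $\mathcal E:=8\Lambda e^{2R_0}(R_t-R_{t+1})$. Put $\varrho=\tanh(R_t/2)$. Since $|x_l^{(t+1)}|\le\varrho$, Proposition~\ref{prop:align}(c) gives
\[
|x_l^{(t+1)}-\varrho u_*|^2\le2\varrho\big(\varrho-\ip{x_l^{(t+1)}}{u_*}\big)\le\varrho\,\mathcal E\le R_0\mathcal E/2 .
\]
On the Euclidean ball of radius $\varrho$, the conformal factor is at most $2\cosh^2(R_t/2)\le2e^{R_0}$. Thus
\[
D_{t+1}^2\le8e^{2R_0}R_0\,\mathcal E=64\,\Lambda R_0e^{4R_0}(R_t-R_{t+1}).
\]
Summing over $t$ proves the lemma.
\end{proof}

This bound deteriorates as the data move away from the origin. The next lemma, proved in the Appendix, covers that case.

\begin{lemma}[Distant data]\label{lem:far}
There is an absolute constant $C_1$ such that, for the Gaussian kernel, $\sqrt\kappa R_0\ge C_1\Xi$ implies
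\[
D_t\le9D_0\,e^{2\sqrt\kappa D_0}\Big(1-\tfrac1{16}e^{-170D_0^2/\sigma^2}\Big)^t\qquad(t\ge0).
\]
\end{lemma}

\subsection{Convergence of HypeGBMS}

Let $\sigma_*=\min\{\sigma,\kappa^{-1/2}\}$, and let $T$ be the first time at which $D_t\le\sigma_*/(2\sqrt{C_0})$.

\begin{theorem}[Global and cubic convergence]\label{thm:main}
For the Gaussian kernel, all $N,p,\kappa,\sigma$ and all initial points, $T$ is finite and the following hold.
\begin{enumerate}
\item All sequences $x_i^{(t)}$ converge to one point $x^*$. It is the global maximizer, and an exact stationary point, of $\lim_t\hat f_t$. Moreover,
\[
1-\hat f_t(x_i^{(t)})\le\frac{D_t^2}{2\sigma^2}\to0,\qquad \|\nabla\hat f_t(x_i^{(t)})\|\le\frac{D_t}{\sigma^2}\to0,
\]
and $\hat f_t(x_i^{(t)})$ is non-decreasing for $t\ge T+\log_3\log_2(2N)$.
\item If $\sqrt\kappa D_t\le1$, then $D_{t+1}\le C_0D_t^3/\sigma^2$. For $t\ge T$, the error $E_t=\max_id(x_i^{(t)},x^*)$ satisfies
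\[
E_{t+1}\le CE_t^3/\sigma^2,\qquad E_t\le C\sigma_*\,2^{-3^{t-T}} .
\]
\item $T\le1+C\Lambda\,(R_0/\sigma_*)^2e^{4\sqrt\kappa R_0}$.
\item $T\le\exp\big(C\,(1+\frac1{\kappa\sigma^2})\,\Xi^2\big)$. This bound is independent of $N$, $p$ and the position of the data.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le t<T$ we have $D_t^2>\sigma_*^2/(4C_0)$. Lemma~\ref{lem:diss} therefore gives item 3, and $T$ is finite.

Suppose $D_t\le1$. All kernel values lie in $[e^{-D_t^2/2\sigma^2},1]$, so $|\log(w_{ij}^{(t)}/w_{lj}^{(t)})|\le D_t^2/\sigma^2$. Proposition~\ref{prop:sens} gives
\begin{equation}\label{eq:cubic}
D_{t+1}\le C_0D_t^3/\sigma^2,\qquad d(x_i^{(t+1)},x_i^{(t)})\le C_0D_t .
\end{equation}
Put $\eta_t=\sqrt{C_0}D_t/\sigma_*$, so that $\eta_T\le\frac12$. By induction, for $t\ge T$,
\[
\eta_t\le2^{-3^{t-T}},\qquad D_{t+1}\le\eta_t^2D_t\le D_t/4 .
\]
By \eqref{eq:cubic}, the sequences are Cauchy and have a common limit $x^*$, and $D_t/2\le E_t\le\frac43C_0D_t$ for $t\ge T$. This proves item 2.

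The limit density is $\exp(-d^2(x,x^*)/2\sigma^2)$. The two bounds in item 1 follow from $1-e^{-y}\le y$ and from the formula
\[
\nabla\hat f_t(x)=\frac1{N\sigma^2}\sum_jk\big(d(x,x_j^{(t)})\big)\log_xx_j^{(t)} .
\]
For each $i$, some $j$ has $d_{ij}^{(t)}\ge D_t/2$. Hence, for $t\ge T$,
\[
1-\hat f_t(x_i^{(t)})\ge\frac{D_t^2}{16N\sigma^2},\qquad 1-\hat f_{t+1}(x_i^{(t+1)})\le\frac{\eta_t^4D_t^2}{2\sigma^2}.
\]
When $3^{t-T}\ge\log_2(2N)$ we have $\eta_t^4\le(2N)^{-4}\le1/(8N)$, which gives monotonicity. This proves item 1.

If $R_0\le C_1\Xi$, then item 4 follows from item 3, because $\Lambda\le e^{4R_0^2/\sigma^2}$ and $\sigma_*^{-2}\le1+\sigma^{-2}$. Otherwise Lemma~\ref{lem:far} gives
\[
T\le1+16\,e^{170D_0^2/\sigma^2}\log\big(1+18\sqrt{C_0}\,e^{2D_0}D_0/\sigma_*\big)\le e^{C\Xi}.\qedhere
\]
\end{proof}

As in Euclidean space, the Gaussian kernel eventually merges all points, so a non-trivial partition arises only from stopping early. A limit with several clusters requires a different kernel.

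\section{Convergence for Arbitrary Kernels}

We reduce the problem to two perturbed linear averaging systems. For a vector $g$, let $g_+$ and $g_-$ be its positive and negative parts. The following lemma is based on \cite{ht,bm,pcc}, and a proof is included in the Appendix.

\begin{lemma}\label{lem:linear}
Let $A(t)=(a_{ij}(t))$ be row-stochastic $N\times N$ matrices with $a_{ii}\ge\eta$ and $a_{ij}\ge\eta a_{ji}$, where $\eta>0$. Let $y(t+1)=A(t)y(t)+g(t)$, with $\|y(t)\|_\infty\le R$ for all $t$. Then
\[
\sum_t\Big(\sum_{i,j}a_{ij}(t)|y_i(t)-y_j(t)|+\|g_-(t)\|_1\Big)\le B(N,\eta)\Big(R+\sum_t\|g_+(t)\|_1\Big),
\]
where $B(N,\eta)<\infty$ depends only on $N$ and $\eta$.
\end{lemma}

\begin{theorem}[Finite length]\label{thm:kernels}
Let $k$ be any kernel. In items 1 and 2, each point may use its own scheme at each iteration.
\begin{enumerate}
\item There is $B<\infty$, depending only on $N$ and $\sqrt\kappa R_0$, such that
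\[
\sum_{t\ge0}\Big(\sum_id(x_i^{(t+1)},x_i^{(t)})+\sum_{i,j}k(d_{ij}^{(t)})\,d_{ij}^{(t)}\Big)\le BR_0 .
\]
In particular, each $x_i^{(t)}$ converges to a point $x_i^*$.
\item If $k$ is continuous and $\phi'(s)=-sk(s)$, then every $x_i^*$ is an exact stationary point of $x\mapsto\frac1N\sum_j\phi(d(x,x_j^*))$.
\item Let $k$ be non-increasing, with $\ell=\sup\{s:k(s)>0\}\in(0,\infty]$. Then distinct limits are at least $\ell$ apart. Suppose further that they are more than $\ell$ apart, or that the positive values of $k$ are bounded away from zero. Then, for large $t$, the diameter $D_t'$ of the set of all points with a given limit satisfies
\[
D'_{t+1}\le2C_0D_t'\log\big(1/k(D_t')\big).
\]
This rate is cubic when $k(s)=1-\mathcal O(s^2)$. For the flat kernel $\mathbf 1_{[0,\ell]}$, the iteration always reaches its limit in finitely many steps.
\end{enumerate}
\end{theorem}

\begin{proof}
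Put $R=R_0$. All iterates lie within distance $R$ of the origin, since $r(M)\le m$ for every scheme. Call a non-negative sequence \emph{controlled} if its sum over $t$ is at most $R$ times a constant depending only on $N$ and $R$. We omit the superscript $(t)$ and write $+$ for $(t+1)$. The normalizing sums in Step 1 lie in $[1,N]$, so $w_{ii}\ge1/N$ and $w_{ij}\ge w_{ji}/N$.

\emph{Radii.} We have $r_i^+=\sum_jw_{ij}r_j-\gamma_i$ with $\gamma_i\ge0$. Lemma~\ref{lem:linear} applies with $g_+=0$. It shows that $\gamma_i$ and $w_{ij}|r_i-r_j|$ are controlled.

\emph{Vectors.} Take $\tilde w_{ij}$ from Proposition~\ref{prop:align}(a) and define $g_i$ by
\begin{equation}\label{eq:linearized}
v_i^+=\sum_j\tilde w_{ij}v_j+g_i .
\end{equation}
Both $v_i^+$ and the sum are multiples of $u_i^+$. By Proposition~\ref{prop:align}(b),
\begin{align*}
|g_i|&=\Big|r_i^+-\sum_j\tilde w_{ij}\ip{v_j}{u_i^+}\Big|\\
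&\le\gamma_i+\Big|\sum_j(w_{ij}-\tilde w_{ij})(r_j-r_i)\Big|+\sum_j\tilde w_{ij}\big(r_j-\ip{v_j}{u_i^+}\big)\\
&\le(1+8e^{4R})\gamma_i+e^{2R}\sum_jw_{ij}|r_i-r_j| .
\end{align*}
Thus $|g_i|$ is controlled. The matrices $(\tilde w_{ij})$ satisfy the hypotheses of Lemma~\ref{lem:linear} with $\eta=e^{-4R}/N$. All iterates lie in the span of the initial points, which has dimension at most $N$. Applying the lemma to each coordinate of \eqref{eq:linearized} in an orthonormal basis of this span shows that $\tilde w_{ij}|v_i-v_j|$ is controlled. By \eqref{eq:linearized}, so is $|v_i^+-v_i|$. Since $k(d_{ij})\le Ne^{2R}\tilde w_{ij}$, item 1 follows from \eqref{eq:chart}.

By item 1, $k(d_{ij}^{(t)})\to0$ whenever $x_i^*\ne x_j^*$. For continuous $k$, every term of the gradient $\frac1N\sum_jk(d(x_i^*,x_j^*))\log_{x_i^*}x_j^*$ therefore vanishes. This is item 2.

For non-increasing $k$, the same limit forces $d(x_i^*,x_j^*)\ge\ell$. Under either further hypothesis of item 3, the weights between points with distinct limits are eventually zero. Since $0$ is neutral for $\oplus$, each cluster then evolves on its own, under the scheme obtained by deleting the other leaves. Within a cluster, $|\log(w_{ij}/w_{lj})|\le2\log(1/k(D_t'))$. Proposition~\ref{prop:sens} completes the proof.
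\end{proof}

\section{Stopping Criteria and Computational Complexity}

The algorithm of \cite{source} stops when the average movement $\frac1N\sum_id(x_i^{(t+1)},x_i^{(t)})$ falls below a tolerance $\varepsilon$. Each iteration costs $\mathcal O(N^2p)$, and our results bound the number of iterations. For the Gaussian kernel and $\varepsilon\le\sigma_*/4$, Theorem~\ref{thm:main} shows that the criterion is met within
\[
T+\log_3\log_2(\sigma_*/\varepsilon)+C
\]
iterations. For any kernel, Theorem~\ref{thm:kernels} shows that it is met within $1+BR_0/\varepsilon$ iterations. The second bound does not depend on the bandwidth.

\section{Examples}

On a line through the origin, the iteration is exactly Euclidean GBMS in the coordinate $v$, for every $\kappa$.

\begin{example}[Sharpness]\label{ex:sharp}
Let $N$ be even and $R\ge\sigma$. Place half of the points at each of $v=\pm R$ on such a line. Then
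\[
D_{t+1}=D_t\tanh\frac{D_t^2}{4\sigma^2}.
\]
So $D_{t+1}/D_t^3\to1/(4\sigma^2)$, and the order three cannot be improved. While $D_t\ge2R-\sigma^2/R$, one step decreases $D_t$ by at most $2D_te^{-D_t^2/2\sigma^2}\le4Re^{2-2R^2/\sigma^2}$. Since $D_T\le\sigma/2$, we obtain
\[
T\ge\frac{\sigma^2}{30R^2}\,e^{2R^2/\sigma^2}.
\]
Item 3 of Theorem~\ref{thm:main} gives a matching upper bound. For fixed even $N$, $R$ and $\kappa$, the largest value of $T$ over all data with $R_0\le R$ is therefore $\exp((2+o(1))R^2/\sigma^2)$ as $\sigma\to0$.
\end{example}

\begin{example}[M\"obius and Fr\'echet means]\label{ex:frechet}
Let $p\ge2$ and fix $x_1$ with $r_1=\rho>0$. Let $D=d(x_1,x_2)\to0$ and $w\to(\frac12,\frac12)$. By \eqref{eq:add} and \eqref{eq:deficit}, the mean $M=(w_1\otimes x_1)\oplus(w_2\otimes x_2)$ satisfies
\[
r(M)=r_1+\tfrac12(r_2-r_1)+o(D),\qquad u(M)=u_1+\lambda(u_2-u_1)+o(D),\qquad \lambda=\frac{\sinh(\rho/2)}{\sinh\rho}<\frac12 .
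\]
If the radial and angular displacements both have order $D$, then $M$ lies off the geodesic from $x_1$ to $x_2$. If $r_1=r_2$, its distance from the Fr\'echet mean is $(\frac12-\lambda+o(1))D$, so the cubic error bound of \cite[Proposition 1]{source} fails. If, in this last case, each point is listed first in its own sum, then $D_1/D_0\to1-2\lambda>0$. A common scheme is therefore needed for the cubic inequality.
\end{example}

\begin{example}[The initial density]\label{ex:frozen}
Take three points at $v=0,0,3\sigma$ on a line through the origin, with $\sigma=\frac12$. All iterates lie in a ball of radius $\frac34$. If $K$ is the current kernel value between the two locations, the displacement of the pair is $\frac{1+2K}{2(2+K)}\in[\frac14,\frac12]$ times that of the single point. The common limit $y$ therefore lies in $[3\sigma/5,\sigma]$. The derivative of $\hat f_0$ at $y$ is a positive multiple of
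\[
-1+\frac{3\sigma-y}{2y}\,e^{-(9\sigma-6y)/(2\sigma)}\le-1+2e^{-3/2}<0 .
\]
This derivative does not depend on $\kappa$, so it is not $\mathcal O(\kappa r^3)$ as $\kappa\to0$.
\end{example}

\section{Conclusion \& Future Works}

HypeGBMS converges from every starting configuration to an exact stationary point of the blurred density. Its rate is cubic, uniformly in the sample size, the dimension and the position of the data. Convergence persists for arbitrary kernels, including those with several limiting clusters.

We do not know whether the factor $\min\{N,e^{2R_0^2/\sigma^2}\}$ in $\Lambda$ can be removed, or whether item 4 of Theorem~\ref{thm:main} can be improved to $T\le e^{C\Xi}$. Statistical consistency is not addressed here. Example~\ref{ex:frozen} shows that it cannot be deduced by identifying the limits with critical points of the initial density estimate.

\appendix
\section{Appendix}

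\subsection{Deficit and alignment}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
The leaves are $z_j=w_j\otimes x_j$, with masses $m_j=w_jr_j$ and total mass $m\le R$. The deficits $\gamma_\nu\ge0$ of the internal nodes add up to $m-r(M)$.

(a) For a node $\nu$, let $\omega_\nu$ be the product of the coefficients \eqref{eq:add} along the path from the root to $\nu$, taking $\alpha$ for a left step and $\beta$ for a right step. Let $s_\nu$ be the total mass of the leaves to the left of $\nu$. The siblings met along the path have total mass $m-m_\nu$, and those on the left have total mass $s_\nu$. By \eqref{eq:ab},
\begin{equation}\label{eq:omega}
M=\sum_j\omega_jz_j,\qquad e^{-s_\nu}\le\omega_\nu\le e^{m-m_\nu}.
\end{equation}
Also $\frac12m_je^{-m_j}\le|z_j|\le\frac12m_j$ and $s_j+m_j\le R$. Hence $\omega_jz_j=c_jw_jv_j$ with $\frac12e^{-R}\le c_j\le\frac12e^R$. Take $\tilde w_j=c_jw_j/\sum_lc_lw_l$.

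(b) At an internal node $\nu$ with sum $z=a\oplus b$, put $\Gamma_\nu=\alpha|a|+\beta|b|-|z|$. This is zero if $a=0$ or $b=0$. Otherwise, \eqref{eq:deficit} gives $\chi\le\gamma_\nu\tanh\frac{r_a+r_b}2\le\gamma_\nu(|a|+|b|)$. Since $(\alpha|a|+\beta|b|)^2-|z|^2=\alpha\beta|a||b||u_a-u_b|^2$, we obtain
\[
\Gamma_\nu\le\frac{|a||b||u_a-u_b|^2}{|a|/\beta+|b|/\alpha}\le\frac{4e^{m_\nu}\chi}{|a|+|b|}\le4e^{m_\nu}\gamma_\nu .
\]
Telescoping over the tree and using \eqref{eq:omega},
\[
\sum_jc_jw_j\big(r_j-\ip{v_j}{u(M)}\big)=\sum_j\omega_j|z_j|-|M|=\sum_\nu\omega_\nu\Gamma_\nu\le4e^R\big(m-r(M)\big).
\]
Now use $c_j\ge\frac12e^{-R}$.

(c) For a node with sum $z$ and mass $m_z$, put $\Psi_z=\tanh(m_z/2)-\ip z{u_*}$. We claim that $\Psi_z\le\Psi_a+\Psi_b$ when $z=a\oplus b$. Put $\varrho=\tanh\frac{r_a+r_b}2=\frac{|a|+|b|}{1+|a||b|}\ge|z|$. In complex notation, $a+b-z=\bar abz$. Therefore
\[
\ip{a+b-z}{u_*}\le|a||b|\varrho=|a|+|b|-\varrho .
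\]
Since $r_a\le m_a$, $r_b\le m_b$, and $\tanh$ is concave on $[0,\infty)$,
\[
\tanh\frac{m_z}2-\varrho\le\Big(\tanh\frac{m_a}2-|a|\Big)+\Big(\tanh\frac{m_b}2-|b|\Big).
\]
Adding the two inequalities proves the claim. It follows that
\[
\tanh\frac m2-\ip M{u_*}\le\sum_j\tanh\frac{m_j}2\,\big(1-\ip{u_j}{u_*}\big)\le\frac12\sum_jw_j\big(r_j-\ip{v_j}{u_*}\big).
\]
Finally add $\tanh\frac R2-\tanh\frac m2\le\frac12(R-m)$.
\end{proof}

\subsection{Sums of bounded mass}

In the next two lemmas the scheme is fixed, the masses are $C^1$ functions of a parameter $s$, and a dot denotes $d/ds$.

\begin{lemma}\label{lem:smooth}
For each $R>0$ there is $L(R)$, independent of $N$, $p$ and the scheme, with the following property. Let $v_0,\dots,v_N$ have norm at most $\rho$, with $|v_j-v_0|\le\delta$. Let $\mu_j(s)>0$ satisfy $|\dot\mu_j|\le\mu_j$, and put $\mu=\sum_{j=1}^N\mu_j$. Let $V=v(\bigoplus_jz_j)$, where $v(z_j)=\mu_jv_j$. Then, whenever $\mu\rho\le R$,
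\[
|V-\mu v_0|+|\dot V-\dot\mu v_0|\le L(R)\,\mu\delta .
\]
\end{lemma}

\begin{proof}
Let $F(\xi,\zeta)$ be M\"obius addition written in the coordinate $v$. It is smooth, so its derivatives of order at most three are bounded by some $K=K(R)$ on $|\xi|,|\zeta|\le R$. This $K$ can be chosen independently of $p$. Indeed, $F$ commutes with linear isometric embeddings, and evaluating such a derivative involves at most eight vectors. Since $F(\xi,0)=\xi$, the mean value theorem gives
\[
\|F_\xi\|\le1+K|\zeta|,\qquad\|F_{\xi\xi}\|\le K|\zeta| .
\]
The symmetric bounds hold because $F(0,\zeta)=\zeta$. Also $\|F_{\xi\zeta}\|\le K$.

Let $S(\xi_1,\dots,\xi_N)$ be the whole sum in this coordinate, and suppose $m=\sum_j|\xi_j|\le R$. We claim that
\[
\|\partial_jS\|\le e^{Km},\qquad\|\partial_j\partial_lS\|\le K(1+m)e^{2Km}.
\]
We induct on the tree, whose two subtrees have masses $m'$ and $m''$. The first bound follows from the chain rule. If $j$ and $l$ lie in different subtrees, the second derivative is at most $Ke^{Km'}e^{Km''}$. If both lie in the subtree of mass $m'$, it is at most
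\[
Km''e^{2Km'}+(1+Km'')K(1+m')e^{2Km'}\le K(1+m)e^{2Km}.
\]

Now put $\Phi(s,\tau)=S\big((\mu_j(s)(v_0+\tau(v_j-v_0)))_j\big)$ for $\tau\in[0,1]$. Then $\Phi(s,0)=\mu v_0$ and $\Phi(s,1)=V$. The claim gives
\[
|\partial_\tau\Phi|\le e^{KR}\mu\delta,\qquad|\partial_s\partial_\tau\Phi|\le\big(e^{KR}+KR(1+R)e^{2KR}\big)\mu\delta .
\]
Integrating in $\tau$ proves the lemma.
\end{proof}

\subsection{Sums in a narrow cone}

Fix a unit vector $u_*$ and $\theta\le1$. The nonzero vectors $z$ with $|u(z)-u_*|\le\theta$ form a convex cone. By \eqref{eq:add} and \eqref{eq:ab}, its intersection with the ball is closed under $\oplus$. On this cone put
\[
\xi_z=\ip z{u_*}\ge|z|/2,\qquad y_z=y(z)=z/\xi_z-u_* .
\]
Then $|y_z|\le2\theta$, and $u_z=(u_*+y_z)/|u_*+y_z|$ is a $1$-Lipschitz function of $y_z$.

\begin{lemma}\label{lem:cone}
There are absolute constants $\theta_0\in(0,1)$ and $C_2$ with the following property. Let $u_1,\dots,u_N$ be unit vectors with $|u_j-u_*|\le\theta\le\theta_0$. Let $m_j(s)>0$ satisfy $|\dot m_j|\le m_j$, and put $m=\sum_jm_j$. Then $z=\bigoplus_j\tanh(m_j/2)u_j$ satisfies
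\[
0\le m-r_z\le C_2\theta m,\qquad|\dot r_z-\dot m|\le C_2\theta m,\qquad|\dot u_z|\le C_2\theta .
\]
\end{lemma}

\begin{proof}
Put $G(m)=2m-1+e^{-m}\in[m,2m]$ and $H(m)=2-e^{-m/4}\in[1,2]$. Let $K\ge\max\{1,L(1)\}$ be a large absolute constant and put $\theta_0=1/(4K)$. All implied constants below are independent of $K$. We prove, by induction on $N$ and for all admissible functions $m_j(s)$, that
\begin{equation}\label{eq:ind}
|\dot r_z-\dot m|\le K\theta\,G(m),\qquad|\dot y_z|\le K\theta\,H(m).
\end{equation}

We first record what \eqref{eq:ind} implies for a given tree. Integrating its first bound along the path $e^sm_j$, $s\le0$, gives $m-r_z\le2K\theta m$. So \eqref{eq:ind} implies the lemma with $C_2=2K$. Since $\frac d{ds}\log|z|=\dot r_z/\sinh r_z$, it also implies
\begin{equation}\label{eq:cons}
r_z\ge\frac m2,\quad|\dot r_z|\le3r_z,\quad|\dot u_z|\le\frac12,\quad|\dot z|\le4|z|,\quad|\dot\xi_z|\le8\xi_z .
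\end{equation}
For $N=1$, \eqref{eq:ind} is trivial. Let $N\ge2$ and fix $s$.

\emph{Case $m\le1$.} Lemma~\ref{lem:smooth}, with $v_0=u_*$ and $v_j=u_j$, gives
\[
|v_z-mu_*|+|\dot v_z-\dot mu_*|\le L(1)\theta m\le m/4 .
\]
We have $\dot r_z=\ip{\dot v_z}{u_z}$ and $y_z=v_z^\perp/\ip{v_z}{u_*}$, where $\perp$ denotes the component orthogonal to $u_*$. Hence $|\dot r_z-\dot m|\lesssim\theta m$ and $|\dot y_z|\lesssim\theta$. This gives \eqref{eq:ind} for large $K$.

\emph{Case $m>1$.} Write $z=a\oplus b$. By induction, $a$ and $b$ satisfy \eqref{eq:ind} and \eqref{eq:cons}. Since $\ip ab\ge0$, we have $1\le Q\le4$. Consequently $r_z\ge\max\{r_a,r_b\}\ge\frac14$ and $\xi_z\gtrsim1$. From \eqref{eq:add} and \eqref{eq:cons},
\[
|\dot Q|\lesssim1,\qquad\beta=\frac{\sech^2(r_a/2)}Q\le4e^{-r_a},\qquad|\dot\beta|\lesssim(1+r_a)\beta,\qquad|\dot\alpha|\lesssim1\le\alpha .
\]
Now $y_z=(1-\lambda)y_a+\lambda y_b$, where $\lambda=\beta\xi_b/\xi_z\lesssim e^{-r_a}|b|$ and $\lambda/(1-\lambda)=\beta\xi_b/(\alpha\xi_a)$. Differentiating the logarithm of this ratio gives
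\[
|\dot\lambda|\lesssim\lambda(1-\lambda)(1+r_a)\lesssim(1-\lambda)\,e^{-m_a/4}\big(1-e^{-m_b/4}\big)=(1-\lambda)\big(H(m)-H(m_a)\big).
\]
Here we used $r_a\ge m_a/2$ and $|b|\le\tanh(m_b/2)$. Since $|y_a-y_b|\le4\theta$, for large $K$ we obtain
\[
|\dot y_z|\le(1-\lambda)\theta\big[KH(m_a)+C(H(m)-H(m_a))\big]+\lambda K\theta H(m_b)\le K\theta H(m).
\]

For the radius we use \eqref{eq:deficit}. We have $1-\chi\ge\frac14$ and $|u_a-u_b|\le2\theta$, and \eqref{eq:cons} gives $\chi+|\dot\chi|\lesssim\theta|a||b|$. As $r_z\ge\frac14$, it follows that $\gamma\lesssim\theta|a||b|$. Differentiating \eqref{eq:deficit},
\[
\dot\gamma\,\tanh\frac{r_z}2=\frac{\dot\chi}{1-\chi}-\Big(\tanh\frac{r_z+\gamma}2-\tanh\frac{r_z}2\Big)(\dot r_a+\dot r_b).
\]
The last term has modulus at most $\frac\gamma2\sech^2(r_z/2)\cdot6r_z\lesssim\gamma$. Therefore
\[
|\dot\gamma|\lesssim\theta|a||b|\le\theta(1-e^{-m_a})(1-e^{-m_b})=\theta\big(G(m)-G(m_a)-G(m_b)\big).
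\]
Since $\dot r_z=\dot r_a+\dot r_b-\dot\gamma$, the first bound in \eqref{eq:ind} follows for large $K$.
\end{proof}

\subsection{Estimates uniform in position}

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
We may assume $h>0$. Join $w$ to $w'$ by the probability vectors $w_j(s)\propto w_j(w_j'/w_j)^{s/(2h)}$, $0\le s\le2h$. They satisfy $|\dot w_j(s)|\le w_j(s)$. It suffices to show that $z=M(w(s))$ stays within $CD$ of $x_1$ and has hyperbolic speed at most $CD$. Let $R=\max_jr_j$, and fix an absolute $R_*\ge2$ with $2e^2/\sinh R_*\le\theta_0$.

If $R\le R_*$, apply Lemma~\ref{lem:smooth} with $\mu_j=w_j(s)$, $v_0=v_1$ and $\delta=D$. Since $\mu\equiv1$, it gives $|v_z-v_1|+|\dot v_z|\le L(R_*)D$. Both claims follow from \eqref{eq:chart}.

If $R>R_*$, then \eqref{eq:angle} gives $|u_j-u_1|\le\theta:=2e^2D/\sinh R\le\theta_0$. Apply Lemma~\ref{lem:cone} with $u_*=u_1$ and $m_j=w_j(s)r_j$. We have $|m-r_1|\le D$ and $|\dot m|=|\sum_j\dot w_j(r_j-r_1)|\le D$. Also $\theta m\le\theta\sinh R\lesssim D$. Hence
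\[
|r_z-r_1|+|u_z-u_1|\sinh R\lesssim D,\qquad|\dot r_z|+|\dot u_z|\sinh R\lesssim D .
\]
Since $r_z\le R$, both claims follow from \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
We use Doeblin's classical observation: if every row of a stochastic matrix dominates one non-negative vector of total mass $\zeta$, then averaging by that matrix multiplies diameters by at most $1-\zeta$.

Write $R=R_0$ and $D=D_0$, and put
\[
\zeta=e^{-85D^2/\sigma^2},\qquad q=1-\zeta^2/16,\qquad\theta=2De^{2D}/\sinh R .
\]
If $C_1$ is large, then $R\ge C_1\Xi$ implies
\[
R\ge4D+2,\qquad4\theta\le\theta_0,\qquad4C_2R\theta\le(1-q)D .
\]
By \eqref{eq:angle}, the initial points lie in the cone $|u-u_*|\le\theta$ around $u_*=u_1^{(0)}$. Hence so do all iterates. Let $Y_t$ be the diameter of $\{y(x_j^{(t)})\}_j$, and let $\delta_t=R_t-\min_jr_j^{(t)}$. We prove by induction that
\begin{equation}\label{eq:far}
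Y_t\le4\theta q^t,\qquad\delta_t\le Dq^t,\qquad\min_jr_j^{(t)}\ge R-2D+Dq^t .
\end{equation}
This holds at $t=0$. Assume it at time $t$. By \eqref{eq:upper},
\[
D_t\le D+2\arsinh(4De^{2D})\le13D,
\]
so $\zeta/N\le w_{ij}^{(t)}\le1/(\zeta N)$.

\emph{Radii.} All directions at time $t$ lie within $Y_t$ of $u_1^{(t)}$. By Lemma~\ref{lem:cone},
\[
0\le\sum_jw_{ij}^{(t)}r_j^{(t)}-r_i^{(t+1)}\le C_2RY_t\le(1-q)Dq^t .
\]
This gives the third bound in \eqref{eq:far} at time $t+1$. It also gives
\[
\delta_{t+1}\le(1-\zeta)\delta_t+(1-q)Dq^t\le Dq^{t+1},
\]
because $2(1-q)\le\zeta$.

\emph{Directions.} Number the points in the left-to-right order of the current scheme, and put $\mu=R/(\zeta N)$. The radii lie in $[R/2,R]$, so in each row the leaf masses lie in $[\zeta^2\mu/2,\mu]$. By \eqref{eq:omega}, $y(x_i^{(t+1)})$ is a convex combination of the $y(x_j^{(t)})$, with coefficients
\[
\frac{\omega_j\ip{z_j}{u_*}}{\ip{x_i^{(t+1)}}{u_*}}\ge\frac14e^{-(j-1)\mu}\big(1-e^{-\zeta^2\mu/2}\big)\ge\frac{\zeta^2}8e^{-(j-1)\mu}(1-e^{-\mu}).
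\]
Here we used $\tanh(\tau/2)\ge\frac12(1-e^{-\tau})$ and the concavity of $1-e^{-\tau}$. The lower bounds do not depend on $i$, and their sum over $j$ is $\frac{\zeta^2}8(1-e^{-R/\zeta})\ge1-q$. Thus $Y_{t+1}\le qY_t$, which completes the induction.

Finally, \eqref{eq:upper} and \eqref{eq:far} give $D_t\le\delta_t+Y_t\sinh R\le9De^{2D}q^t$.
\end{proof}

\subsection{Linear averaging with reciprocal weights}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $P_l(y)$ be the sum of the $l$ largest entries of $y$. Put $V=\sum_{l=1}^Nq^lP_l$, with $q=\eta^2/(4N)$. The function $V$ is sublinear, and $|V(y)|\le N\|y\|_\infty$.

Let $A=A(t)$, and let $S$ be a set of $n$ indices with $0<n<N$. Put $J_S=\sum_{i\in S,\,j\notin S}a_{ij}\le N$ and $z=A\mathbf 1_S\in[0,1]^N$. We compare $P_l(z)$ with $P_l(\mathbf 1_S)=\min\{l,n\}$.
\begin{itemize}
\item For $l<n$ we have $P_l(z)\le l$.
\item We have $\sum_{i\in S}z_i=n-J_S$, and $z_i\le1-\eta$ for $i\notin S$. Hence $P_n(z)\le n-\eta J_S/N$.
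\item For $l>n$, reciprocity gives $P_l(z)\le\sum_iz_i\le n+J_S/\eta$.
\end{itemize}
Since $\sum_{l>n}q^l\le2q^{n+1}$, these bounds yield
\[
V(A\mathbf 1_S)\le V(\mathbf 1_S)-cJ_S,\qquad c=q^N\eta/(2N).
\]
This inequality also holds trivially for $n=0$ and $n=N$.

For $y\ge0$, write $y=\int_0^\infty\mathbf 1_{S(\tau)}\,d\tau$ with $S(\tau)=\{i:y_i>\tau\}$. These sets are nested, so $V(y)=\int_0^\infty V(\mathbf 1_{S(\tau)})\,d\tau$. Sublinearity gives
\[
V(Ay)\le V(y)-c\sum_{i,j}a_{ij}(y_i-y_j)_+\le V(y)-\frac{c\eta}2\sum_{i,j}a_{ij}|y_i-y_j| .
\]
Adding a constant vector to $y$ changes $V(Ay)$ and $V(y)$ equally, so this holds for all $y$. Finally, $V(y+g)\le V(y)+\|g_+\|_1-q^N\|g_-\|_1$, where the last term comes from $P_N$. Combining the last two inequalities and summing over $t$ proves the lemma.
\end{proof}

\begin{thebibliography}{10}

\bibitem{abe} T.~Abe and K.~Watanabe. Finitely generated gyrovector subspaces and orthogonal gyrodecomposition in the M\"obius gyrovector space. \emph{J. Math. Anal. Appl.} 449 (2017).

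\bibitem{bm} S.~Bolouki and R.~P. Malham\'e. Linear consensus algorithms based on balanced asymmetric chains. arXiv:1204.6093.

\bibitem{carreira} M.~\'A. Carreira-Perpi\~n\'an. Fast nonparametric clustering with Gaussian blurring mean-shift. In \emph{Proc. ICML}, 2006.

\bibitem{chen} T.-L. Chen. On the convergence and consistency of the blurring mean-shift process. \emph{Ann. Inst. Statist. Math.} 67 (2015). arXiv:1305.1040.

\bibitem{cheng} Y.~Cheng. Mean shift, mode seeking, and clustering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 17 (1995).

\bibitem{ht} J.~M. Hendrickx and J.~N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control} 58 (2013). arXiv:1102.2361.

\bibitem{source} A.~Pratihar, A.~Seal, S.~Das and I.~Chattopadhyay. Hyperbolic Gaussian blurring mean shift: a statistical mode-seeking framework for clustering in curved spaces. arXiv:2512.11448, 2025.

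\bibitem{pcc} A.~V. Proskurnikov, G.~Calafiore and M.~Cao. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. arXiv:1910.14465.

\bibitem{ungar} A.~A. Ungar. \emph{A Gyrovector Space Approach to Hyperbolic Geometry}. Morgan \& Claypool, 2009.

\bibitem{yamasaki} R.~Yamasaki and T.~Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.

\end{thebibliography}

\end{document}
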